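# EXPERIMENTAL SELECTION CORRECTION WITHOUT A COMMON SCALE FOR THE SECONDARY OUTCOMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experimental selection correction (ESC) removes confounding from an observational estimate of a primary average treatment effect (ATE) by comparing secondary outcomes with those of a randomized experiment. The comparison presumes a common scale, yet the two studies often use different instruments. We ask whether ESC survives when each pair of scales is related by an unknown increasing function. Under rank similarity, the answer is governed by one estimable exponent $\gamma$, which compares observational selection with the treatment effect at the extreme ranks. If the propensity is $\beta$-Hölder at those ranks, the ATE is identified when $\gamma>-\beta$ and is generically unidentified otherwise. The minimax rate is $n^{-\min\{1/2,\,(\beta+\gamma)/(2\beta+1)\}}$, up to a logarithm at $\gamma=1/2$. We propose ORDINALESC, which attains this rate without knowing $\gamma$ and is asymptotically normal when $\gamma>1/2$. A set of secondary outcomes has the exponent of its worst member, so the choice of what to measure affects both identification and the rate of convergence.

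## 1 INTRODUCTION

Administrative records often contain a primary outcome that an experiment cannot observe, while the experiment supplies the random assignment that the records lack. ESC (Athey et al., 2025) joins the two through secondary outcomes that appear in both, attributing any difference in their distributions to observational selection. A difference can also arise from how the outcomes were measured, as the leading application shows.

**Example 1** (Class size and two different tests). Athey et al. (2025) correct New York City estimates of class-size effects with test scores from Project STAR in Tennessee. The scores come from different tests, taken in different places and years. Test scores are ordinal, and conclusions can change when they are rescaled (Bond & Lang, 2013). Matching percentiles within each treatment arm is no remedy, because it erases the very discrepancy that ESC uses.

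Chen & Ritzwoller (2023) develop efficiency theory for ESC. Anonymous (2026) chooses the secondary outcomes and the assignment rule under a budget, in a model where every candidate set gives a $\sqrt n$-consistent estimator. Kawato (2026) allows the experiment to collect a measurement absent from the records, provided that another measurement is shared. All of these results need secondary outcomes on a common scale. We ask which secondary outcomes remain usable when no scale is shared. The difficulty is circular: linking the scales requires undoing selection, and undoing selection requires the link.

We make three contributions. *First*, we attach an exponent to each secondary outcome and show that it gives a sharp threshold for identification. Above the threshold, the data separate an arbitrary monotone change of scale from unobserved selection.

*Second*, we determine the minimax rate and propose ORDINALESC, an explicit recursion on empirical distribution functions that attains it.

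*Third*, we derive the limiting distribution in the $\sqrt n$ regime, together with the treatment allocation that minimizes its variance.

**Notation.** We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $\operatorname{logit}p=\log\{p/(1-p)\}$, and $g^k$ for the $k$-th iterate of a map $g$. For nondecreasing $H$, let $H^{-1}(v)=\inf\{s:H(s)\ge v\}$. On the observational scale, infima are over $[0,1]$, with $\inf\varnothing=1$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ stays between two positive constants.

## 2 RELATED WORK

**Combining studies with different scales.** The linear version of ESC needs only a mean effect to carry over, but in common units (Athey et al., 2025). The P–P curve is the classical scale-free summary of an experiment (Holmgren, 1995). Changes-in-changes (Athey & Imbens, 2006) and the cross-site method of Bateni et al. (2025) learn an unknown transformation from untreated samples that are comparable on its two sides. No such samples exist here, since both observational arms are selected.

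**Identification by iteration.** Our linking equation is the rank-similarity moment condition of Chernozhukov & Hansen (2005), with the quantile functions constrained by the experiment. Iterating a quantile–quantile map toward a fixed point is an idea of Torgovitsky (2015) and D'Haultfœuille & Février (2015), who use it in triangular models. For linear functional equations, it is classical that multipliers at a fixed point decide whether a solution of given smoothness is unique or depends on an arbitrary function (Kuczma et al., 1990). That mechanism underlies our threshold. We show that it governs ESC and develop the corresponding estimation theory.

**Irregular estimation.** Khan & Tamer (2010) relate slow rates to limited overlap. Our slow rates occur under strict overlap. Our tail condition and cutoff parallel those used in tail-index estimation (Hall & Welsh, 1984).

## 3 THE LINKING PROBLEM

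### 3.1 PROBLEM SETUP

Fix a finite set $A$ of secondary outcomes. A unit in the observational population has treatment $W\in\{0,1\}$, potential primary outcomes $Y(w)$, and potential secondary outcomes $\mathbf S(w)=(S_j(w))_{j\in A}\in(0,1)^A$, such as percentile scores. The distribution function $F_{j,w}$ of $S_j(w)$ is continuous and strictly increasing. We observe $n$ independent copies of $(Y,W,\mathbf S)=(Y(W),W,\mathbf S(W))$. The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$.

An independent experiment yields $n_w\asymp n$ independent score vectors $\mathbf R$ in arm $w$. We suppress covariates. With finitely many covariate strata, the results apply within each stratum.

**Assumption 1** (Ordinal ESC). *For a constant $L>2$ and each $w\in\{0,1\}$:*

*(i) latent unconfoundedness and overlap: $W\perp\!\!\!\perp Y(w)\mid\mathbf S(w)$, and $\rho_w(\mathbf s):=\mathbb P\{W=w\mid\mathbf S(w)=\mathbf s\}\in[1/L,1-1/L]$;*

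*(ii) ordinal external validity: in arm $w$, $\mathbf R$ is distributed as $(\varphi_j(S_j(w)))_{j\in A}$, where the $\varphi_j:(0,1)\to\mathbb R$ are unknown, continuous, strictly increasing, and common to both arms;*

*(iii) rank similarity: for each $j$, the law of $U_j(w):=F_{j,w}(S_j(w))$ given $W$ does not depend on $w$.*

Standard ESC takes every $\varphi_j$ to be the identity. Part (ii) allows different instruments, as well as population differences that act alike on both arms. Part (iii) is the additional restriction that we use. It holds whenever $S_j(1)$ is an increasing function of $S_j(0)$, as in the linear model of Athey et al. (2025) and the simulation of Anonymous (2026). Remark B.1 shows that it cannot simply be dropped.

We call $\psi_j=\varphi_j^{-1}$ the *link*, and write $\boldsymbol\psi$ for the coordinatewise map. With $\mu_w(\mathbf s)=\mathbb E(Y\mid W=w,\mathbf S=\mathbf s)$, parts (i) and (ii) give
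$$\tau=\sum_{w=0}^1(2w-1)\,\mathbb E\{\mu_w(\boldsymbol\psi(\mathbf R))\mid\text{arm }w\}.\tag{1}$$
It therefore suffices to recover the links.

### 3.2 THE LINKING EQUATION

We drop the index $j$ when discussing one outcome. Define $H_w(s)=\mathbb P(W=w,S\le s)$, and let $G_w=F_w\circ\psi$ be the distribution function of $R$ in arm $w$. Define the rank propensity and the P–P curve by
$$p(u)=\mathbb P\{W=1\mid U(w)=u\},\qquad T=G_0\circ G_1^{-1}=F_0\circ F_1^{-1}.$$
Since $H_0(F_0^{-1}(u))=\int_0^u(1-p)$ and $H_1(F_1^{-1}(u))=\int_0^up$, we obtain
$$H_0(\psi(t))+H_1\big(\psi(G_1^{-1}(G_0(t)))\big)=G_0(t).\tag{2}$$
Everything in equation 2 except $\psi$ is identified. The equation ties together the values of $\psi$ along each orbit of $G_1^{-1}\circ G_0$, leaving one free value per orbit. Whether that value is determined depends on the tails into which the orbit runs.

### 3.3 THE LINKING EXPONENT

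**Assumption 2.** *For some $\beta\in(0,1]$, and all $j\in A$ and $w\in\{0,1\}$:*

*(i) $F_{j,w}$ has a continuous density $f_{j,w}$ on $[0,1]$, with values in $[1/L,L]$;*

*(ii) $T_j'$ is $L$-Lipschitz, and $|T_j(u)-u|\ge u(1-u)/L$;*

*(iii) $p_j$ is continuous, and $|p_j(u)-p_j(e)|\le L|u-e|^\beta$ for $e\in\{0,1\}$;*

*(iv) $|Y(w)|\le L$, and $\mu_w\in C^1([0,1]^A)$ has partial derivatives bounded by $L$.*

Let $\mathcal P(\beta,L)$ be the set of laws satisfying Assumptions 1 and 2. Part (ii) says that treatment moves all quantiles of an outcome in the same direction. It covers the proportional-odds model. Appendix A treats identification for Gaussian shifts, whose P–P curves are not Lipschitz.

Define the *linking exponents*
$$\gamma_j(e)=\frac{\operatorname{logit}p_j(e)}{\log T_j'(e)},\qquad\gamma_j=\gamma_j(0)\vee\gamma_j(1),\qquad\gamma_A=\min_{j\in A}\gamma_j.\tag{3}$$
If treatment raises the outcome, then $\gamma_j>0$ exactly when the treated are a minority at the top ranks or a majority at the bottom ranks.

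Although $p$ is latent, the exponents are observable. Let $h_w=H_w'$ and $\kappa=h_1/h_0$. Then $\kappa(e)=T'(e)^{\gamma(e)-1}$, and hence
$$\gamma(0)=1-\lim_{u\downarrow0}\frac{\log\{H_1(H_0^{-1}(u))/u\}}{\log\{G_1(G_0^{-1}(u))/u\}}.\tag{4}$$
The fraction compares the log-odds of treatment among the lowest scorers in the records with the same log-odds in a balanced experiment. Reflecting both scales gives $\gamma(1)$.

The role of the exponent can be anticipated informally. When equation 2 is solved inward from tail $e$, an error made at tail mass $y$ reaches the center multiplied by about $y^{\gamma(e)-1}$. Sampling error at that depth is of order $\sqrt{y/n}$, which suggests a threshold at $1/2$. Treating $p$ as constant in the tail costs $y^{1+\beta}$, which suggests a threshold at $-\beta$.

## 4 ORDINALESC

### 4.1 LEARNING THE LINKS

Let $\widehat H_w$ and $\widehat G_w$ be the empirical versions of $H_w$ and $G_w$, and set
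$$x=n^{-1/(2\beta+1)},\qquad\delta=x^{1+\beta},\qquad\zeta=1/\log n.$$

The *lower-tail recursion* first labels the arms so that arm 1 has the smaller experimental median. Given a score $t$, it returns $0$ if $\widehat G_0(t)<\delta$ and $1$ if $\widehat G_0(t)>1-\delta$. Otherwise it computes
$$t_0=t,\qquad t_{k+1}=\widehat G_1^{-1}(\widehat G_0(t_k)),\qquad m=\min\{k:\widehat G_0(t_k)\le x\},$$
returning $0$ if $m>n$. It anchors the link at $t_m$ by treating the propensity as constant in the tail:
$$s_m=\inf\left\{s:\frac{\widehat H_0(s)}{\widehat G_0(t_m)}+\frac{\widehat H_1(s)}{\widehat G_1(t_m)}\ge1\right\}.\tag{5}$$
It then solves equation 2 backward,
$$s_k=\widehat H_0^{-1}\big(\widehat G_0(t_k)-\widehat H_1(s_{k+1})\big),\qquad k=m-1,\dots,0,\tag{6}$$
and returns $s_0$. The *upper-tail recursion* applies the same steps after reflecting both scales.

Let $\widehat\gamma(0)$ be the empirical version of equation 4 at $u=x$, and define $\widehat\gamma(1)$ by reflection. Algorithm 1 uses these estimates to choose a tail.

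### 4.2 TREATMENT EFFECT ESTIMATION

Given nuisance fits $\widehat\mu_w$ and $\widehat\rho_w$, and with the original arm labels, define
$$\widehat\tau=\sum_{w=0}^1(2w-1)\left[\frac1{n_w}\sum_{i\in\text{arm }w}\widehat\mu_w(\widehat{\boldsymbol\psi}(\mathbf R_i))+\frac1n\sum_{i=1}^n\frac{\mathbb 1\{W_i=w\}\{Y_i-\widehat\mu_w(\mathbf S_i)\}}{\widehat\rho_w(\mathbf S_i)}\right].\tag{7}$$
This is the doubly robust estimator of Chen & Ritzwoller (2023), applied to the linked scores.

**Algorithm 1** ORDINALESC

1. **Input:** the two samples and $\beta$.
2. *Stage 1: Linking.* For each $j\in A$, compute $\widehat\gamma_j(0)$ and $\widehat\gamma_j(1)$, and obtain $\widehat\psi_j$ as follows.
   - If both exceed $3/4+\zeta$, use the lower-tail recursion below the median of the experimental controls and the upper-tail recursion elsewhere.
   - Otherwise use one recursion for all scores: the upper one if $\widehat\gamma_j(1)>\widehat\gamma_j(0)+\zeta$, and the lower one if not.
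3. *Stage 2: Correction.* Compute $\widehat\tau$ from equation 7.
4. **Output:** $\widehat{\boldsymbol\psi}$ and $\widehat\tau$.

## 5 THEORETICAL RESULTS

### 5.1 IDENTIFICATION

Call a law *smooth* if $\rho_w$ and the joint density of $\mathbf S(w)$ are positive and Lipschitz on $[0,1]^A$, for both $w$. For a smooth law, equation B.11 defines a nonzero continuous linear functional $\Lambda$ on pairs of $C^1$ functions. It depends only on the laws of $(W,\mathbf S(w))$. Call the law *nondegenerate* if it is smooth and $\Lambda(\mu_0,\mu_1)\ne0$.

Nondegeneracy excludes only a closed hyperplane of regressions. Some exclusion is necessary, because the scale of an outcome is irrelevant when neither regression depends on it.

**Theorem 1** (Identification threshold). *Let $P\in\mathcal P(\beta,L)$.*

*(i) If $\gamma_A>-\beta$, then every law in $\bigcup_{L'}\mathcal P(\beta,L')$ with the same observed-data distribution has the same links and the same ATE.*

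*(ii) If $\gamma_A\le-\beta$ and $P$ is nondegenerate, then some law in $\mathcal P(\beta,2L)$ has the same observed-data distribution and a different ATE.*

### 5.2 MINIMAX RATES

For $\gamma>-\beta$, define
$$r_n(\gamma)=n^{-\min\left\{\frac12,\ \frac{\beta+\gamma}{2\beta+1}\right\}}.$$
Let $\bar r_n(\gamma)=r_n(\gamma)$ for $\gamma\ne1/2$, and let $\bar r_n(1/2)=n^{-1/2}\log n$. Below, $\|\cdot\|_2$ is taken under the law of $\mathbf S(w)$.

**Assumption 3.** *The nuisance fits use an independent training split. The functions $\widehat\mu_w\in C^1$, their partial derivatives, and $1/\widehat\rho_w$ are bounded by a fixed constant. Uniformly over the laws considered, $\|\widehat\mu_w-\mu_w\|_2\|\widehat\rho_w-\rho_w\|_2=O_p(\bar r_n(\gamma))$.*

This is the usual product-rate condition. The rate requirement holds with $\widehat\rho_w\equiv1/2$ if $\mu_w$ is known or estimated at the parametric rate.

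**Theorem 2** (Minimax rate). *Fix $\gamma>-\beta$.*

*(i) Uniformly over the laws in $\mathcal P(\beta,L)$ with $\gamma_A\ge\gamma$,*
$$\max_{j\in A}\|\widehat\psi_j-\psi_j\|_\infty=O_p(\bar r_n(\gamma)).$$
*Under Assumption 3, $\widehat\tau-\tau=O_p(\bar r_n(\gamma))$ uniformly as well.*

*(ii) Let $P\in\mathcal P(\beta,L)$ be nondegenerate with $\gamma_A=\gamma$. There are $c>0$ and laws $P_n\in\mathcal P(\beta,2L)$, with the same exponents and the same law of $Y(w)$ given $\mathbf S(w)$ as $P$, such that for all large $n$,*
$$\inf_{\widetilde\tau}\ \max_{Q\in\{P,P_n\}}\mathbb P_Q\{|\widetilde\tau-\tau(Q)|\ge c\,r_n(\gamma)\}\ge\frac14.$$

The infimum is over all estimators, including those that know the regressions and use the joint distribution of the experimental scores. The slow rates therefore come from linking alone, and linking one outcome at a time loses nothing in the exponent.

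### 5.3 ASYMPTOTIC NORMALITY AND TREATMENT ASSIGNMENT

At a fixed law, the choice of tail in Algorithm 1 has a deterministic limit. For outcome $j$ and score $s$, label the arms so that $g=F_1^{-1}\circ F_0$ moves toward the tail used at $s$. For a function $\xi$ of the rank, define
$$(\mathcal L_j\xi)(s)=\frac1{h_0(s)}\sum_{k\ge0}(-1)^k\Big\{\prod_{i=1}^k\kappa(g^i(s))\Big\}\,\xi\big(F_0(g^k(s))\big).\tag{8}$$
Returning to the original labels, put $p_{j,1}=p_j$, $p_{j,0}=1-p_j$, and
$$\omega_j(s)=\sum_w(2w-1)\,\mathbb E\{\partial_j\mu_w(\mathbf S(w))\mid S_j(w)=s\}\,f_{j,w}(s),$$
$$J_{j,w}(v)=\int_0^1\omega_j(s)\,\mathcal L_j\big[u\mapsto p_{j,w}(u)(\mathbb 1\{v\le u\}-u)\big](s)\,ds.$$
The variance components are
$$V_w=\operatorname{Var}\Big\{(2w-1)\mu_w(\mathbf S(w))+\sum_jJ_{j,w}(U_j(w))\Big\},$$
$$V_O=\operatorname{Var}\Big\{(2W-1)\frac{Y-\mu_W(\mathbf S)}{\rho_W(\mathbf S)}-\sum_j(J_{j,0}+J_{j,1})(U_j(W))\Big\}.$$

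**Theorem 3** (Asymptotic normality). *Fix $P\in\mathcal P(\beta,L)$ with $\gamma_A>1/2$, and let $n/n_w\to\ell_w\in(0,\infty)$. Suppose that Assumption 3 holds with product $o_p(n^{-1/2})$, that $\widehat\mu_w\to_p\mu_w$ in $C^1$, and that $\|\widehat\rho_w-\rho_w\|_2=o_p(1)$. Then the variance components are finite, and*
$$\sqrt n(\widehat\tau-\tau)\to_d\mathcal N(0,\ V_O+\ell_0V_0+\ell_1V_1).$$

Suppose that a unit in arm $w$ costs $c_w(A)>0$, that the budget $b$ satisfies $n/b\to h\in(0,\infty)$, and that $V_0V_1>0$. By the Cauchy–Schwarz inequality, the best allocation is $n_w\propto\sqrt{V_w/c_w(A)}$, with variance
$$V_O+h\big\{\sqrt{c_0(A)V_0}+\sqrt{c_1(A)V_1}\big\}^2.$$
Setting every $J_{j,w}$ to zero gives the criterion of Anonymous (2026), without covariates and optimized over allocation. Unknown scales thus change that design problem in two ways. Candidate sets should first be screened by $\gamma_A>1/2$, and the remaining sets should be compared with the terms $J_{j,w}$ included.

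## 6 ILLUSTRATIONS

Consider the proportional-odds model $\operatorname{logit}T(u)=\operatorname{logit}u+\theta$ with $\theta>0$. Equation 3 gives
$$\gamma=\theta^{-1}\max\{\operatorname{logit}p(0),\,-\operatorname{logit}p(1)\},$$
so every real exponent occurs. Table 1 evaluates this formula at $\theta=1/3$, a shift of about $0.18$ standard deviations of a logistic score.

Table 1: Exponents and minimax rates at nondegenerate laws, for $\theta=1/3$ and $\beta=1$.

| Selection | $p(0)$ | $p(1)$ | $\gamma$ | Rate |
|---|---|---|---|---|
| Toward low ranks | 0.70 | 0.30 | 2.54 | $n^{-1/2}$ |
| Toward high ranks, treated a minority | 0.10 | 0.40 | 1.22 | $n^{-1/2}$ |
| None, balanced | 0.50 | 0.50 | 0 | $n^{-1/3}$ |
| Mildly toward high ranks | 0.45 | 0.55 | −0.60 | about $n^{-0.13}$ |
| Toward high ranks | 0.30 | 0.70 | −2.54 | not identified |

Two features stand out. *First*, the direction of selection matters. The first and last rows have equally strong selection and lie in opposite regimes. In this model, $p(1)<0.458$ is enough for $\sqrt n$ estimation, whatever the selection at other ranks.

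*Second*, an outcome unrelated to selection can be the hardest to link. Take two outcomes with independent ranks that treatment preserves, both with $\theta=1/3$. Assign treatment with probability $0.7-0.4U_1$, independently of everything else. Both $\{1\}$ and $\{1,2\}$ satisfy Assumption 1. However, $p_2\equiv1/2$, so $\gamma_{\{1\}}\approx2.54$ while $\gamma_{\{1,2\}}=0$. An analysis that relies on the validity of $\{1\}$ converges at rate $n^{-1/2}$. One that relies only on the validity of $\{1,2\}$ generically cannot beat $n^{-1/3}$.

## 7 DISCUSSION

ESC can dispense with a common scale, and an exponent estimable from the records and a pilot experiment determines the cost. Some questions remain open. *First*, our bounds differ by a logarithm at $\gamma_A=1/2$, and the estimator takes $\beta$ as given. *Second*, we do not claim that the variance in Theorem 3 is efficient, and we have not studied its estimation. *Third*, the lower bounds use oscillating distortions, whose effect on the ATE may be numerically small. The width of the identified set when $\gamma_A\le-\beta$ is therefore of practical interest. Discrete scores, quantile effects that change sign, and instruments of unequal reliability need separate analyses.

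## APPENDIX

Appendix A gives an identification result that does not need Assumption 2. Appendix B proves the main theorems. In the proof of Theorem 2(i), the positive constants $c,C$ are uniform over the laws considered. Elsewhere they may depend on the law.

We use the following normalization for a single outcome. Exchanging the arms or reflecting both scales preserves the assumptions, up to a change of $L$, and preserves the exponent attached to each tail. We may therefore assume that $T(u)<u$ on $(0,1)$ and that the tail in use is the lower one. We then apply $F_0$ to the observational scores and $G_0$ to the experimental scores. The recursions commute with these maps, and under Assumption 2 errors change by at most a factor $L$. On this *rank scale*,
$$\psi=G_0=\mathrm{id},\qquad G_1=T^{-1},\qquad H_0(u)+H_1(Tu)=u.$$

Under Assumption 2, we have $h_0=1-p$ and $h_1(Tu)=p(u)/T'(u)$. These densities and $T'$ lie in $[c,C]$. Moreover,
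$$q:=T'(0)\le1-c,\qquad T'(1)\ge1+c,\qquad|\log h_w(s)-\log h_w(e)|\le C|s-e|^\beta.$$
In particular, the exponents are bounded.

## A ADDITIONAL THEORETICAL RESULTS

**Proposition A.1.** *Suppose that Assumption 1 holds, that $T$ is $C^1$ on $(0,1)$ with $T(u)<u$, and that $uT'(u)/T(u)\to1$ as $u\downarrow0$. If $\limsup_{u\downarrow0}p(u)<1/2$, then $\psi$ is the only $[0,1]$-valued solution of equation 2.*

A Gaussian shift $T(u)=\Phi(\Phi^{-1}(u)-\theta)$ with $\theta>0$ satisfies the condition on $T$, by Mills' ratio. By symmetry, a positive Gaussian effect therefore identifies the link whenever $p(1-)<1/2$ or $p(0+)>1/2$.

*Proof.* Let $\pi$ be a solution on the rank scale, and put $v=\pi(u)$ and $v'=T^{-1}(\pi(Tu))$. Equation 2 reads $\int_0^v(1-p)+\int_0^{v'}p=u$. Hence $v,v'\le Lu$ and
$$\int_u^v(1-p)=\int_{v'}^up.\tag{A.1}$$
For some $\lambda>1$ and all small $u$, this gives $|v'/u-1|\ge\lambda|v/u-1|$.

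The mean value theorem in logarithmic coordinates gives $\pi(Tu)/Tu=(v'/u)^\vartheta$, with $\vartheta\to1$ as $u\downarrow0$. Uniformly in $y\in[0,L]$, we have $|y^\vartheta-1|\ge\{1-o(1)\}|y-1|$. Thus $D(u)=|\pi(u)/u-1|$ satisfies $D(Tu)\ge\sqrt\lambda\,D(u)$ for all small $u$. Since $D\le L$, iteration forces $D=0$ near zero.

By equation A.1, $D(Tu)=0$ implies $D(u)=0$. Every orbit tends to zero, so $D\equiv0$. □

## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 Proof of Theorem 2(i)

Work on the rank scale, and define
$$Z(y)=\frac1n+\max_w\sup_{s\le y\wedge1}\big\{|\widehat H_w(s)-H_w(s)|+|\widehat G_w(s)-G_w(s)|\big\}.$$
Conditioning on the number of observations in $[0,y]$ and applying the Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb E\{Z(y)-1/n\}\le C\sqrt{y/n},\qquad y>0.\tag{B.1}$$
Let $\alpha_n=(n\delta)^{-1/4}\to0$. By Markov's inequality, with probability tending to one uniformly,
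$$\sum_{l\in\mathbb Z:\,2^l\ge\delta}2^{-l}Z(2^l)\le\alpha_n,\tag{B.2}$$
and the same holds for the reflected scores. We work on this event, with $n$ large. Then $Z(y)\le2\alpha_n(y\vee\delta)$, and the sample medians order the arms correctly. Almost surely there are no ties.

Scores at which the recursion is trimmed have error $O(\delta)=o(n^{-1/2})$. All other scores lie in $[\delta/2,1-\delta/2]$.

**Step 1: The empirical orbit.** For $k<m$, we have $\widehat G_1(t_{k+1})=\widehat G_0(t_k)+O(1/n)$. The bounds on $Z$ and its reflection first give $t_{k+1}\le Ct_k$ and $1-t_{k+1}\le C(1-t_k)$. They then give
$$|t_{k+1}-Tt_k|\le CZ(Ct_k),\qquad|t_{k+1}-Tt_k|\le C\alpha_nt_k(1-t_k).\tag{B.3}$$
By Assumption 2(ii),
$$ct_k\le t_{k+1}\le t_k-ct_k(1-t_k).$$
Consequently $m=O(\log n)$ and $t_m\le2x$. If $m\ge1$, then also $t_m\ge cx$.

**Step 2: The anchor.** Write $\varepsilon_k=s_k-t_k$. The function $D(s)=H_0(s)/G_0(t_m)+H_1(s)/G_1(t_m)$ has slope at least $c/t_m$. At $s=t_m$, its two terms are averages of $1-p$ and of $p$ over subintervals of $[0,Ct_m]$. Thus $|D(t_m)-1|\le Ct_m^\beta$.

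On $[0,2t_m]$, the empirical version in equation 5 differs from $D$ by at most $CZ(2t_m)/t_m=o(1)$. It therefore crosses one inside this interval, and
$$|\varepsilon_m|\le C\{t_m^{1+\beta}+Z(2t_m)\}.\tag{B.4}$$

**Step 3: One backward step.** Let $\nu_k=\widehat G_0(t_k)-\widehat H_1(s_{k+1})$. The value $\widehat H_0(s_k)$ lies within $1/n$ of the projection of $\nu_k$ onto $[0,\widehat H_0(1)]$. This has two consequences. First, $\widehat H_0(s_k)\le\widehat G_0(t_k)+1/n$, so $s_k\le Ct_k$. Second,
$$|\widehat H_0(s_k)-\widehat H_0(t_k)|\le|\nu_k-\widehat H_0(t_k)|+1/n.$$
Using $H_0(t_k)+H_1(Tt_k)=t_k$ and equation B.3, we obtain
$$|H_0(s_k)-H_0(t_k)|\le|H_1(s_{k+1})-H_1(t_{k+1})|+CZ(Ct_k).$$
Let $a_k$ be the supremum of $h_1$ between $s_{k+1}$ and $t_{k+1}$, divided by the infimum of $h_0$ between $s_k$ and $t_k$. All four points lie in $[0,Ct_k]$, so
$$|\varepsilon_k|\le a_k|\varepsilon_{k+1}|+CZ(Ct_k),\qquad a_k\le q^{\gamma(0)-1}\exp(Ct_k^\beta).\tag{B.5}$$

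**Step 4: Scores away from the opposite tail.** Fix $d_0>0$, let $t\le1-d_0$, and allow constants to depend on $d_0$. Fix $\bar\gamma\in(-\beta,1]$, and suppose that $\gamma(0)\ge\bar\gamma-2\zeta$.

By Step 1 the orbit decreases geometrically. Hence $\sum_kt_k^\beta\le C$, and each interval $(2^{l-1},2^l]$ contains boundedly many $t_k$. Equation B.3 gives
$$t_{k+1}/t_k=q\exp\{O(t_k+Z(Ct_k)/t_k)\},$$
so $t_k\asymp tq^k$ by equation B.2. Since $t_k/t\ge1/n$ and $n^{2\zeta}$ is constant,
$$\prod_{i<k}a_i\le C(t_k/t)^{\bar\gamma-1}.$$
Define
$$M(z)=x^{\beta+\bar\gamma}+\sum_{y=2^l\in[cx,\,z\wedge1]}y^{\bar\gamma-1}Z(Cy).$$
If $m\ge1$, iterating equation B.5 from equation B.4 yields
$$|\varepsilon_0|\le Ct^{1-\bar\gamma}M(2t).\tag{B.6}$$
If $m=0$, equation B.4 gives $|\varepsilon_0|\le CM(1)$ directly. Finally, $n^{-1/2}=x^{\beta+1/2}$, so equation B.1 gives
$$\mathbb EM(1)\le x^{\beta+\bar\gamma}+Cn^{-1/2}\sum_{y=2^l\in[cx,1]}y^{\bar\gamma-1/2}\le C\bar r_n(\bar\gamma).$$

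**Step 5: Scores in the opposite tail.** Suppose in addition that $\gamma(1)\le0.8$. Then $\kappa(1)=T'(1)^{\gamma(1)-1}\le1-2c$. Hence $\sup_Nh_1/\inf_Nh_0\le1-c$ on a neighborhood $N$ of $1$ of fixed length.

Choose $d_0$ so small that $t_k>1-d_0$ puts both $t_k$ and $t_{k+1}$ in the upper half of $N$. Step 4 bounds the error at the first orbit point in $[0,1-d_0]$ by $C'M(1)$. We argue backward from that point.

If $|\varepsilon_{k+1}|\le C'M(1)$, then $a_k\le C$ and $M(1)=o_p(1)$ put $s_k$ and $s_{k+1}$ in $N$, on one event of probability tending to one. Therefore
$$|\varepsilon_k|\le(1-c)C'M(1)+CZ(1)\le C'M(1)$$
for $C'$ large, because $Z(1)\le M(1)$. The bound thus holds for every score.

**Step 6: The choice of tail.** The empirical quantiles in equation 4 at $u=x$ are of order $x$, and $|\log q|\ge c$. Hence
$$|\widehat\gamma(0)-\gamma(0)|\le C\{x^\beta+Z(Cx)/x\}=O_p(x^\beta)=o_p(\zeta),$$
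and likewise at the upper tail. With probability tending to one, one of two cases therefore holds.

- Both tails are used, and both exponents are at least $3/4$. Step 4 with $\bar\gamma=3/4$ gives error $O_p(n^{-1/2})$.
- One tail is used, its exponent is at least $\gamma-2\zeta$, and the other exponent is at most $0.8$. Steps 4 and 5 apply with $\bar\gamma=\gamma\wedge1$.

This proves the bound for the links. At a fixed law, it also shows that the choice has a deterministic limit. Both tails are used if $\gamma(0)\wedge\gamma(1)>3/4$. Otherwise the tail with the larger exponent is used, with ties going to the lower tail.

**Step 7: The ATE.** Let $\widehat\tau^\circ$ be equation 7 with the true links. The derivative bound in Assumption 3 gives $|\widehat\tau-\widehat\tau^\circ|\le C\sum_j\|\widehat\psi_j-\psi_j\|_\infty$. Given the training split, $\widehat\tau^\circ$ has variance $O(1/n)$ and bias
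$$\sum_w(2w-1)\,\mathbb E\big[\{(\widehat\mu_w-\mu_w)(1-\rho_w/\widehat\rho_w)\}(\mathbf S(w))\big].$$
The Cauchy–Schwarz inequality and Assumption 3 complete the proof. □

### B.2 Proof of Theorem 1(i)

By equation 4, observationally equivalent laws have the same exponents. By Theorem 2(i), the same statistic $\widehat\psi_j$ is then consistent for the link under both laws. The links agree, and equation 1 shows that the ATEs agree. □

### B.3 Proofs of Theorems 1(ii) and 2(ii)

Fix a smooth law, and let $j$ be the first outcome with $\gamma_j=\gamma_A=:\gamma$. Put coordinate $j$ on the rank scale, where $h_0$ and $h_1$ are Lipschitz. Let $d(u)=u\wedge(1-u)$ and $I=[T(1/2),1/2]$. Fix a nonzero smooth function $v_0$ with compact support in the interior of $I$.

In this section, $x\ge0$ is a free small parameter and $D_x=\{u:d(u)>x\}$. For a small constant $a$, we consider $\eta>0$ such that
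$$\eta\,d(u)^{-\gamma}\le a\,d(u)^\beta\qquad\text{on }D_x.\tag{B.7}$$

**Lemma B.1** (Exact perturbations of the link). *If $a$ is small enough and equation B.7 holds, there is a $C^1$ function $z$ on $D_x$, equal to $\eta v_0$ on $I$, such that*
$$H_0(u+z(u))+H_1(Tu+z(Tu))=u\qquad\text{whenever }u,Tu\in D_x,\tag{B.8}$$
*and*
$$|z(u)|\le C\eta\,d(u)^{1-\gamma},\qquad|z'(u)|\le C\eta\,d(u)^{-\gamma}.\tag{B.9}$$
*The constant $C$ does not depend on $a$, $x$ or $\eta$. As $\eta\to0$, the ratio $z/\eta$ converges pointwise to a continuous function $v$ that does not depend on $x$ and equals $v_0$ on $I$.*

*Proof.* For $u\in I$, let $u_k=T^ku$. Since $T'$ is Lipschitz and the orbit decreases geometrically, $u_k\asymp q^k$ uniformly. Define $z_k=z(u_k)$ successively by
$$H_1(u_{k+1}+z_{k+1})-H_1(u_{k+1})=-\{H_0(u_k+z_k)-H_0(u_k)\}.\tag{B.10}$$
If $|z_k|\le c'u_k$ for a small constant $c'$, this equation has a unique solution, which satisfies $|z_{k+1}|\le u_{k+1}/2$. The mean value theorem then gives
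$$|z_{k+1}|\le q^{1-\gamma(0)}\exp(Cu_k)|z_k|.$$
Hence $|z_k|\le C\eta u_k^{1-\gamma(0)}\le C\eta u_k^{1-\gamma}$. On $D_x$ this is at most $Cau_k$, which closes the induction when $Ca\le c'$.

Write $z_k'=z'(u_k)$. Differentiating equation B.10 in $u_k$, and using the Lipschitz property of $h_w$, gives
$$h_1(u_{k+1}+z_{k+1})\,T'(u_k)\,z_{k+1}'=-h_0(u_k+z_k)\,z_k'+O(|z_k|).$$
Thus $y_k=q^{k\gamma(0)}|z_k'|$ satisfies $y_{k+1}\le\exp(Cu_k)y_k+C\eta q^k$, and so $y_k\le C\eta$. This proves equation B.9 below $I$.

Above $I$, solve equation B.10 in the other direction, along $T^{-k}u$. With $q_1=1/T'(1)$, the distance to $1$ is of order $q_1^k$. The limiting multipliers for $z$ and $z'$ are $q_1^{1-\gamma(1)}$ and $q_1^{-\gamma(1)}$, so the same estimates apply.

The pieces join in $C^1$, because $z$ vanishes near each point $T^k(1/2)$. At a fixed point of $D_x$, the value of $z$ is obtained from $\eta v_0$ by finitely many differentiable maps that fix zero. The chain rule gives the last claim. □

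**The distortion.** If $x>0$, let $\chi$ be a $C^1$ cutoff that vanishes for $d(u)\le2x$, equals one for $d(u)\ge3x$, and has $|\chi'|\le C/x$. Take $x$ small enough that $\chi=1$ on $I$. If $x=0$, let $\chi\equiv1$.

Put $\pi=\mathrm{id}+\chi z$. The function $\chi z$ also satisfies equation B.9, so equation B.7 gives
$$|\pi(u)-u|\le Ca\,d(u)^{1+\beta},\qquad|\pi'(u)-1|\le Ca\,d(u)^\beta.$$
For small $a$, the map $\pi$ is a $C^1$ diffeomorphism of $[0,1]$. Define $\Delta$ by
$$\Delta(\pi(Tu))=u-H_0(\pi(u))-H_1(\pi(Tu)).$$
If $x=0$, then $\Delta\equiv0$ by equation B.8. If $x>0$, then $\Delta$ vanishes outside $\{cx\le d\le Cx\}$, and equation B.9 gives $|\Delta'|\le C\eta x^{-\gamma}\le Ca$.

**The alternative law.** Let $\mathbf f_w$ be the joint density of $\mathbf S(w)$, and let $\widetilde{\mathbf f}_w$ be the density after applying $\pi$ to coordinate $j$. Set
$$\widetilde\varphi_j=\varphi_j\circ\pi^{-1},\qquad\widetilde{\mathbf h}_0=\rho_0\mathbf f_0,\qquad\widetilde{\mathbf h}_1(\mathbf s)=(\rho_1\mathbf f_1)(\mathbf s)+\Delta'(s_j).$$
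Then $\widetilde{\mathbf h}_w/\widetilde{\mathbf f}_w=\rho_w+O(a)$ uniformly. Also $\int\widetilde{\mathbf h}_w=\mathbb P(W=w)$, since $\int\Delta'=0$.

Construct $\widetilde P$ as follows. Draw $W$ as under $P$. Given $W$, draw $\mathbf S(0)$ and $\mathbf S(1)$ independently, so that $\mathbf S(w)$ has subdensity $\widetilde{\mathbf h}_w$ on $\{W=w\}$ and $\widetilde{\mathbf f}_w-\widetilde{\mathbf h}_w$ on $\{W\ne w\}$. Draw $Y(w)$ given $\mathbf S(w)$ as under $P$, independently of $W$. This law has the following properties.

- Latent unconfoundedness holds. The regressions and the joint law of the experimental scores are unchanged, and so are the P–P curves.
- The laws of $(W,S_i(w))$ are unchanged for $i\ne j$, because $\int\Delta'=0$.
- The new quantile functions of outcome $j$ are $\pi$ and $\pi\circ T$. The definition of $\Delta$ gives
$$\widetilde{\mathbb P}\{W=1,U_j(1)\le u\}=(H_1+\Delta)(\pi(Tu))=u-H_0(\pi(u))=\widetilde{\mathbb P}\{W=1,U_j(0)\le u\},$$
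which is rank similarity.
- The new rank propensity satisfies $1-\widetilde p=(h_0\circ\pi)\pi'$. It is continuous, and $|\widetilde p-p|\le Ca\,d^\beta$.

The marginal densities remain continuous and change by $O(a)$. For small $a$, therefore, $\widetilde P\in\mathcal P(\beta,2L)$, with the same exponents as $P$. Since $\rho_1\mathbf f_1\ge c$, the $\chi^2$ divergence for one observational unit is at most
$$C\int(\Delta')^2\le C\eta^2x^{1-2\gamma}$$
when $x>0$, and it is zero when $x=0$.

**The change in the ATE.** Let $\eta\to0$. In the first two cases below, $\gamma<1/2$ and either $x=0$ or $x\to0$, and we set $v_*=v$. In the third case $x$ is fixed, and we set $v_*=\chi v$. In each case, equation B.9 shows that $\chi z/\eta\to v_*$ boundedly. With the original arm labels, dominated convergence gives
$$\frac{\tau(\widetilde P)-\tau(P)}\eta\to\Lambda(\mu_0,\mu_1):=\sum_w(2w-1)\,\mathbb E\{\partial_j\mu_w(\mathbf S(w))\,v_*(S_j(w))\}.\tag{B.11}$$
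This functional is continuous on $C^1\times C^1$. It is nonzero, as one sees by taking $\mu_0=0$ and $\partial_j\mu_1=v_0(s_j)$. Now suppose that $\Lambda(\mu_0,\mu_1)\ne0$.

*Case $\gamma\le-\beta$.* Take $x=0$. Equation B.7 holds for all $\eta\le a$, and $\widetilde P$ has exactly the observed-data distribution of $P$. Its ATE differs for small $\eta$. This proves Theorem 1(ii).

*Case $-\beta<\gamma<1/2$.* Take $x=n^{-1/(2\beta+1)}$ and $\eta=ax^{\beta+\gamma}=a\,r_n(\gamma)$. Equation B.7 holds, and the divergence per unit is at most $Ca^2x^{2\beta+1}=Ca^2/n$.

*Case $\gamma\ge1/2$.* Fix a small $x>0$ and take $\eta=an^{-1/2}$. Equation B.7 holds for large $n$, and the divergence per unit is again at most $Ca^2/n$.

In the last two cases, the divergence for the full data is at most $\exp(Ca^2)-1$. For small $a$, the total variation distance is then at most $1/2$. By equation B.11, the two ATEs differ by more than $2c\,r_n(\gamma)$ for some $c>0$ and all large $n$. The events that an estimator lies within $c\,r_n(\gamma)$ of each ATE are disjoint, so the two error probabilities sum to at least $1/2$. This proves Theorem 2(ii). □

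**Remark B.1.** If rank similarity is not required, the same construction works with $\pi=\mathrm{id}+\eta v_0$ and with $\Delta$ replaced by zero. The observed data are unchanged. At every smooth law, the ATE is then unidentified for all regressions outside a closed hyperplane.

### B.4 Proof of Theorem 3

By Step 6 of Appendix B.1, we may treat the choice of tail as fixed. Consider the lower-tail recursion on the rank scale, with $\bar\gamma=\gamma(0)\wedge1>1/2$. Put $\Pi_k(t)=\prod_{i=1}^k\kappa(T^it)$.

**Convergence of the series.** For $t\le1-d_0$, the calculation in Step 4 without sampling error gives $T^kt\asymp tq^k$ and $\Pi_k(t)\le Cq^{k(\bar\gamma-1)}$. If this recursion is used for all scores, then $\gamma(1)\le3/4$, so $\kappa\le1-c$ near $1$. The products then decay geometrically until the orbit leaves that neighborhood. In either case,
$$\sup_t\sum_{k\ge0}\Pi_k(t)\sqrt{T^kt}<\infty,\tag{B.12}$$
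where $t$ ranges over the scores at which the recursion is used.

The ranks $U(0)$, $U(1)$ and $U(W)$ are uniform, the last by rank similarity. For a uniform $U$, the $L_2$ norm of $\mathbb 1\{U\le u\}-u$ is at most $\sqrt u$. Equation B.12 therefore shows that each $J_{j,w}$ is well defined in $L_2$ and has mean zero.

**Linearization of the link.** Let $\mathbb B_0$, $\mathbb B_1$ and $\mathbb B_O$ be the empirical distribution functions of the ranks in the two experimental arms and the observational sample, each minus the identity. Set
$$\xi_n=(1-p)\mathbb B_0+p\,\mathbb B_1-\mathbb B_O.$$
Fix a compact subinterval of $(0,1)$ and an integer $K$. All statements in this part are uniform over $t$ in that interval.

For $k\le K$, we have $t_k\to_pT^kt$, and $\varepsilon_k=O_p(n^{-1/2})$ by Step 4. With probability tending to one, the $s_k$ stay away from both ends, and
$$\widehat H_0(s_k)+\widehat H_1(s_{k+1})=\widehat G_0(t_k)+O(1/n),\qquad\widehat G_1(t_{k+1})=\widehat G_0(t_k)+O(1/n).$$
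Write $u=T^kt$. The second identity and the asymptotic equicontinuity of the empirical processes give
$$t_{k+1}-Tt_k=T'(u)\{\mathbb B_0(u)-\mathbb B_1(u)\}+o_p(n^{-1/2}).$$
Expand the first identity, using the uniform continuity of $h_w$ and the relation $h_1(Tu)T'(u)=p(u)$. This yields
$$h_0(u)\varepsilon_k+h_1(Tu)\varepsilon_{k+1}=\xi_n(u)+o_p(n^{-1/2}).$$
Iterating $K$ times gives
$$h_0(t)\varepsilon_0=\sum_{k<K}(-1)^k\Pi_k(t)\xi_n(T^kt)+(-1)^K\Pi_K(t)h_0(T^Kt)\varepsilon_K+o_p(n^{-1/2}).$$
By equation B.6 applied at $t_K$, the term containing $\varepsilon_K$ is at most $CM(Cq^K)$. By equation B.1,
$$\limsup_n\sqrt n\,\mathbb EM(Cq^K)\le Cq^{K(\bar\gamma-1/2)}.$$
Equation B.1 gives the same bound for the omitted terms $k\ge K$ of the series. Letting $n\to\infty$ and then $K\to\infty$, we obtain
$$\widehat\psi(t)-t=(\mathcal L\xi_n)(t)+o_p(n^{-1/2}).\tag{B.13}$$
The approximation by finite sums also shows that $\sqrt n(\widehat\psi-\mathrm{id})$ is asymptotically equicontinuous on the interval.

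Returning to the observational scale divides the error by $f_0$, to first order, and multiplies $h_0$ by $f_0$. Reflection changes the sign of both the error and $\xi_n$. Hence equation B.13 holds for $\epsilon_j(s):=\widehat\psi_j(\varphi_j(s))-s$ and the operator in equation 8, whichever tail is used.

**Linearization of the ATE.** For experimental units, write $\mathbf S_i=\boldsymbol\psi(\mathbf R_i)$. Theorem 2(i) gives $\|\epsilon_j\|_\infty=O_p(n^{-1/2})$. The mean value theorem and the $C^1$ consistency of $\widehat\mu_w$ then give
$$\widehat\tau-\widehat\tau^\circ=\sum_j\sum_w\frac{2w-1}{n_w}\sum_{i\in\text{arm }w}\partial_j\mu_w(\mathbf S_i)\,\epsilon_j(S_{ij})+o_p(n^{-1/2}).$$
Remove neighborhoods of length $a$ around $0$, $1$ and the limiting switching point, if there is one. By the uniform bound on $\epsilon_j$ and equation B.12, they contribute $O_p(an^{-1/2})$ both to this expression and to $\int\omega_j\,\mathcal L_j\xi_{n,j}$.

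On the remaining set, equicontinuity lets us approximate $\sqrt n\,\epsilon_j$ uniformly by a step function on a fixed fine partition. The law of large numbers on each cell replaces the sample averages by integrals. Refining the partition, applying equation B.13, and letting $a\downarrow0$ gives
$$\widehat\tau-\widehat\tau^\circ=\sum_j\int_0^1\omega_j(s)(\mathcal L_j\xi_{n,j})(s)\,ds+o_p(n^{-1/2}).$$
By linearity, the $j$-th integral is the sum over $w$ of the average of $J_{j,w}$ at the ranks in arm $w$, minus the average of $J_{j,0}+J_{j,1}$ at the observational ranks.

Finally, replace the fits in $\widehat\tau^\circ$ by the true nuisance functions. Given the training split, the resulting change has mean $o_p(n^{-1/2})$ by Step 7, and variance $o_p(1/n)$ by consistency and boundedness.

Thus, up to $o_p(n^{-1/2})$, the error $\widehat\tau-\tau$ is a sum of three independent centered sample means with variances $V_O/n$, $V_0/n_0$ and $V_1/n_1$. The central limit theorem completes the proof. □
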